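# The Price of Expecting New Categories in Prior Near-ignorance Models on the Simplex

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study how far the Imprecise Normalized Infinitely Divisible (INID) models of Mangili and Benavoli can allow for new categories while still learning about the observed ones. The *novelty* ρ of a model is the lower limit, as N grows, of the upper probability of a new category after N distinct observations. Its *discount* D is the largest number of counts that a lower predictive probability subtracts from a category, over all samples and all numbers of categories. We prove that every homogeneous INID model with ρ > 1/2 has D ≥ 1/(4(1−ρ)), whatever its Lévy measure, and that this is tight within a factor of two. Among homogeneous models whose upper probabilities of a new category converge to ρ ∈ (1/2, 1), the stable model is exactly optimal, and three categories already force an imprecision of order 1/((1−ρ)N). We then construct a non-homogeneous model with ρ = D = 1. It gives lower probability zero to a repetition of the first observation and upper probability one to a new category after distinct observations. Its imprecision is at most m/N when m categories have been observed.

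*Keywords:* Prior near-ignorance, Normalized Infinitely Divisible distribution, species sampling, absolute discounting.

## 1. Introduction

Suppose that $N\ge1$ independent observations fall into $M$ categories with unknown probabilities $P=(P_1,\dots,P_M)$. Let $n=(n_1,\dots,n_M)$ be the counts, $m$ the number of observed categories, and $P_{\rm new}$ the total probability of the unobserved ones. A near-ignorance model describes $P$ by a set of priors and reports lower and upper posterior expectations $\underline E$ and $\overline E$. The standard example is Walley's Imprecise Dirichlet Model (IDM) [1].

Mangili and Benavoli [2] obtained the much larger INID class by normalizing infinitely divisible variables. In their Section 8 they discuss two requirements that the IDM fails:

- after one observation, the lower probability of seeing the same category again should be 0;
- after $N$ observations in $N$ different categories, the upper probability of a new category should be 1.

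Their Gamma-INID model can meet the first. They find the second, for all $N$, only in vacuous limits. As an approximation they suggest the γ-stable model with γ close to 1, which still learns. Under a hypothesis that they conjecture to hold exactly for $\gamma\le1/2$, this model gives

$$\underline E[P_i|n]=\frac{(n_i-\gamma)^+}{N},\qquad \overline E[P_{\rm new}|n]=\frac{m\gamma}{N}\quad(m<M). \tag{1}$$

This leaves two questions. How much learning is lost as γ approaches 1? Could another Lévy measure avoid the loss, or even give (1) with $\gamma=1$?

We show that no homogeneous model avoids the loss (Section 3), and that a non-homogeneous model does give (1) with $\gamma=1$ (Section 4). Section 2 defines the quantities involved and Section 5 compares the models.

The closest mathematical work is by Simon [3]. He introduced the least number $d=R(\gamma)$ for which $(d+\gamma u^\gamma)e^{-u^\gamma}$ is completely monotone. He proved that $R(\gamma)=\gamma$ for $\gamma\le 1/2$ and that

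$$\frac1{4(1-\gamma)}\le R(\gamma)\le\min\Big(\frac{\gamma}{\sin^2\pi\gamma},\frac{\gamma}{1-\gamma}\Big),\qquad \tfrac12\le\gamma<1. \tag{2}$$

His lower bound comes from log-convexity, and we borrow this idea. Our task is to derive complete monotonicity from predictive bounds, and to treat arbitrary Lévy measures, which have no explicit formula or scaling property.

Subtracting a constant from each count is known in language modelling as absolute discounting [4]. Nonparametric Predictive Inference [5] meets both requirements above, but it is not obtained by updating priors. The idea that a bound on the logarithmic derivative of a prior controls posterior means underlies Walley's bounded derivative model [6]. Related shifts of the counts are obtained in [7] from finitely additive priors. The model of Section 4 consists of proper priors, generated for every $M$ by one Lévy measure.

## 2. Novelty and discount of an INID model

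### 2.1. INID models

A Laplace exponent is a function

$$\psi(u)=\int_0^\infty(1-e^{-ux})\,\nu(dx),\qquad \int_0^\infty\min(1,x)\,\nu(dx)<\infty .$$

We always assume $\nu(0,\infty)=\infty$. This makes the associated variables almost surely positive, so that they can be normalized, and it implies $\psi(u)\to\infty$.

An INID model [2] is specified by a strength $s>0$ and a set $\mathscr L$ of Laplace exponents. For each $M\ge2$, its priors are the laws of the vectors with components $P_i=X_i/\sum_jX_j$. Here the $X_i$ are independent and

$$E[e^{-uX_i}]=e^{-\alpha_i\psi_i(u)},\qquad \psi_i\in\mathscr L,\quad \alpha_i>0,\quad \textstyle\sum_i\alpha_i=s .$$

The model is *homogeneous* if $\mathscr L=\{\psi\}$. The IDM has $\psi(u)=\log(1+u)$, and the γ-stable model has $\psi(u)\propto u^\gamma$. Every INID model is prior ignorant about the moments of each $P_i$ [2, Theorem 1].

### 2.2. Two measures of predictive behaviour

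**Definition 1.** Let $\rho_N=\overline E[P_{\rm new}|n]$ for $M=N+1$ and $n=(1,\dots,1,0)$. The *novelty* of the model is $\rho=\liminf_N\rho_N$. The model is *regular* if $\rho_N$ converges.

**Definition 2.** For $k\ge1$, let

$$D_k=\sup\{\,k-N\underline E[P_1|n]\ :\ M\ge2,\ n_1=k\,\}.$$

The *discount* of the model is $D=\sup_kD_k$.

By symmetry, $D$ is the least constant such that $\underline E[P_i|n]\ge(n_i-D)/N$ for every sample and every observed category. Summing this inequality over an event and over its complement shows that the imprecision of every event is at most $mD/N$. Summing the corresponding inequality for $D_1$ over $N$ singletons gives

$$\rho_N\le D_1\le D. \tag{3}$$

**Example 1.** The IDM and the Gamma-INID model are regular, with $\rho=0$ and $D=s$ [2, Theorem 7 and Section 8.2]. A model satisfying (1) has $\rho=D=\gamma$, so it attains equality in (3).

In a homogeneous model, novelty is controlled by the local index $\kappa(u)=u\psi'(u)/\psi(u)\in(0,1]$.

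**Proposition 1.** *Consider a homogeneous INID model.*

*(i) Its novelty satisfies $\rho\le\limsup_{u\to\infty}\kappa(u)$.*

*(ii) If it is regular and $\rho>0$, then $\kappa(u)\to\rho$ as $u\to\infty$. Hence $\psi(lu)/\psi(l)\to u^\rho$ as $l\to\infty$, for every $u>0$.*

*(iii) If it is the γ-stable model, then $\rho_N=\gamma$ for all $N$.*

All proofs are given in the appendix.

## 3. Homogeneous INID models

### 3.1. Lower bounds for every Lévy measure

**Theorem 1.** *Every homogeneous INID model with novelty $\rho>1/2$ satisfies*

$$D_2\ \ge\ \rho+\big(\sqrt\rho-\sqrt{1-\rho}\,\big)^2 \tag{4}$$

*and*

$$D\ \ge\ \frac1{4(1-\rho)}. \tag{5}$$

*For $\rho<1$, the ρ-stable model attains equality in (4). If $\rho=1$, then $D_k=k$ for every $k$, so $D=\infty$.*

No regularity is assumed here. By (4), the value 1/2 is a barrier for the whole homogeneous class: no Lévy measure gives (1) for any $\gamma>1/2$, and the failure occurs already for a category seen twice.

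The last assertion describes the cost of the second requirement of the introduction. For every $k$, a homogeneous model that meets it has samples in which a category seen $k$ times receives an arbitrarily small fraction of its frequency $k/N$ as lower probability.

### 3.2. The exact frontier for regular models

**Theorem 2.** *Let $1/2<\rho<1$. Every regular homogeneous INID model with novelty ρ has $D\ge R(\rho)$, and the ρ-stable model has $D=R(\rho)$. Moreover,*

$$R(\rho)\le\frac{\rho}{2(1-\rho)}. \tag{6}$$

Inequality (6) halves the last bound in (2). Together with (5), it gives the following.

**Corollary 1.** *For $1/2<\rho<1$, the infimum of $D$ over all homogeneous INID models with novelty ρ, regular or not, lies between $1/(4(1-\rho))$ and $\rho/(2(1-\rho))$.*

### 3.3. Three categories

The discount is a supremum over all $M$. For regular models, a loss of the same order appears with $M=3$, and it affects both ends of the predictive interval.

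**Theorem 3.** *Consider a regular homogeneous INID model with novelty $\rho\in(1/2,1)$, and let $0<c<\rho/\sin(\pi\rho)$. There is an integer $k$ such that, for $n=(k,k,l)$ and all sufficiently large $l$,*

$$\underline E[P_1|n]\le\frac{k-c}{N},\qquad \overline E[P_1|n]\ge\frac{k+c}{N}.$$

Note that $\rho/\sin(\pi\rho)\sim1/(\pi(1-\rho))$ as $\rho\to1$.

## 4. Pareto-tailed INID model

In a stable law, one index governs both the small and the large jumps. We now separate the two. For $d\ge1/2$, let

$$\nu_d(dx)=\frac{dx}{2\pi\,x^{3/2}(1+\sqrt x)^{2d-1}}, \tag{7}$$

and let $\psi_d$ be its Laplace exponent. The small jumps have index 1/2, while the large jumps have a Pareto tail of index $d$.

**Definition 3.** The *Pareto-tailed INID model* has strength $0<s\le1$ and $\mathscr L=\{\psi_d(\cdot/\beta):\beta>0\}$.

As in the Gamma-INID model, each category has a free scale parameter.

**Theorem 4.** *Let $d\ge1/2$ and $0<s\le1$. For every $M\ge2$ and every sample with $N\ge1$, the closed convex hull of the vectors $E[P|n]$ of the Pareto-tailed model is the set of all probability vectors $p$ such that*

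$$p_i\ge\frac{(n_i-d)^+}{N},\qquad i=1,\dots,M. \tag{8}$$

*In particular,*

$$\underline E[P_i|n]=\frac{(n_i-d)^+}N,\qquad \overline E[P_i|n]=\frac{n_i+\sum_{j\ne i}\min(n_j,d)}N ,$$

*and $D=d$ and $\rho_N=\min(1,d)$ for all $N$.*

For $1/2\le d\le1$ the model satisfies (1) with $\gamma=d$. By (3), no INID model with the same novelty has a smaller discount.

**Example 2.** Take $d=s=1$, so that $\nu_1(dx)=dx/(2\pi(x^{3/2}+x^2))$. Then $\underline E[P_i|n]=(n_i-1)^+/N$, and $\overline E[P_{\rm new}|n]=m/N$ whenever $m<M$. Both requirements of the introduction hold. Every event has imprecision at most $m/N$.

## 5. Models comparison

Table 1 collects the results. Its first two rows follow from [2].

| Model | Lower probability of repeating the first observation | Novelty | Discount |
|---|---|---|---|
| IDM | $1/(1+s)$ | 0 | $s$ |
| Gamma-INID | $(1-s)^+$ | 0 | $s$ |
| γ-stable, $1/2<\gamma<1$ | $1-\gamma$ | $\gamma$ | $R(\gamma)$ |
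| Pareto-tailed, $d\ge1/2$ | $(1-d)^+$ | $\min(1,d)$ | $d$ |

Table 1: Predictive behaviour of four INID models.

A homogeneous model that discounts at most one count has novelty at most 3/4. The Pareto-tailed model reaches novelty 1 with the same discount.

Novelty 0.99 costs every homogeneous model a discount of at least 25. If the model is regular, it also has predictive intervals wider than $63/N$ on arbitrarily large samples with three categories. The Pareto-tailed model with $d=0.99$ has the same novelty and discount 0.99, and its intervals on three categories are all narrower than $3/N$.

## 6. Conclusions

For novelty $\rho\in(1/2,1)$, the least discount is of order $1/(1-\rho)$ among homogeneous INID models and exactly ρ among all INID models. At $\rho=1$ the two values are ∞ and 1.

The exact homogeneous frontier $R(\rho)$ has been proved only for regular models. We do not know whether a model with oscillating $\rho_N$ can do better. By Corollary 1, it can gain at most a factor $2\rho<2$.

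## Appendix A. Proofs

We write CM for completely monotone on $(0,\infty)$, and $\dot f=uf'(u)$. A Bernstein function is a nonnegative function with a CM derivative. We use the following standard facts [8, Chapters 1 and 3].

- Products of CM functions are CM, and positive CM functions are log-convex.
- Laplace exponents are Bernstein functions.
- A nonconstant Bernstein function is analytic and has a strictly positive derivative.
- A finite pointwise limit of Bernstein functions is a Bernstein function, and the convergence is locally uniform together with all derivatives.

### Appendix A.1. Two lemmas

For a Bernstein function φ and $t>0$, put

$$L=e^{-t\varphi},\qquad \pi_k(u)=\frac{(-u)^kL^{(k)}(u)}{k!}.$$

Then $\dot\pi_k=k\pi_k-(k+1)\pi_{k+1}$. Given a number $d$, put $\Lambda=dL-uL'=(d+tu\varphi')e^{-t\varphi}$. Leibniz's rule gives

$$H_k:=\frac{(-u)^k\Lambda^{(k)}}{k!}=(d-k)\pi_k+(k+1)\pi_{k+1}=d\,\pi_k-\dot\pi_k. \tag{A.1}$$

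If $L$ is the Laplace transform of a variable $X\in(0,\infty)$, then $\pi_k(u)=E[(uX)^ke^{-uX}]/k!$. In that case

$$\sum_{k\ge0}\pi_k=1,\qquad\int_0^\infty\pi_k\,\frac{du}u=\frac1k\quad(k\ge1). \tag{A.2}$$

Write $\pi_{i,k}$ and $H_{i,k}$ for the functions associated with $X_i$. As in [2, 9], apply the identity $\Gamma(N)W^{-N}=\int_0^\infty u^{N-1}e^{-uW}du$ to $W=\sum_iX_i$. This gives

$$\int_0^\infty\prod_i\pi_{i,n_i}\frac{du}u=\frac{\Gamma(N)}{\prod_in_i!}\,E\Big[\prod_iP_i^{n_i}\Big]. \tag{A.3}$$

Taking the ratio of two such identities, we obtain

$$NE[P_1|n]-(n_1-d)=\frac{\int_0^\infty H_{1,n_1}\prod_{i\ge2}\pi_{i,n_i}\,du/u}{\int_0^\infty\prod_i\pi_{i,n_i}\,du/u}. \tag{A.4}$$

The first lemma is immediate from (A.1) and (A.4).

**Lemma 1.** *If $H_{1,k}\ge0$ for every prior of a model, then $D_k\le d$. In particular, $D\le d$ if the function Λ associated with $X_1$ is CM for every prior.*

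The second lemma is a converse for the small-scale limits of a homogeneous model. Its proof uses auxiliary categories to localize the integral in (A.4).

**Lemma 2.** *Consider a homogeneous model with $D_k\le d$ for some $k\ge1$. Suppose that $u_j\to\infty$ and that $\varphi_j(u)=\psi(u_ju)/\psi(u_j)$ converges pointwise on $(0,\infty)$ to a nonconstant function φ. Then, for every $t>0$, the function $H_k$ associated with $e^{-t\varphi}$ is nonnegative.*

*Proof.* Fix $t>0$ and integers $b_0,b_1\ge0$. Use $M=b_0+b_1+2$ categories, as follows.

- The first has parameter $\alpha_1=t/\psi(u_j)$ and count $k$.
- The next $b_0$ have parameter $1/\psi(u_j)$ and count 0.
- The next $b_1$ have parameter $1/\psi(u_j)$ and arbitrary positive counts.
- The last has the remaining strength and an arbitrary nonnegative count.

Since $\psi(u_j)\to\infty$, this prior belongs to the model for large $j$. The numerator in (A.4) is therefore nonnegative for every choice of the arbitrary counts.

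Let $H_{k}^{j}$ be the function (A.1) associated with $e^{-t\varphi_j}$. By (A.2),

$$\int_0^\infty|H_k^j|\,\frac{du}u\le\frac{|d-k|}k+1. \tag{A.5}$$

We may thus sum the numerators over all the arbitrary counts under the integral. After the substitution $u\mapsto u_ju$, and with $v_j=e^{-\varphi_j}$, we get

$$\int_0^\infty H_k^j\,v_j^{b_0}(1-v_j)^{b_1}\frac{du}u\ge0\qquad\text{for all large }j.$$

Every continuous $f\ge0$ on $[0,1]$ is the uniform limit of its Bernstein polynomials. These are nonnegative combinations of the monomials $v^{b_0}(1-v)^{b_1}$. Since (A.5) is uniform in $j$,

$$\liminf_j\int_0^\infty H_k^j\,f(v_j)\,\frac{du}u\ge0. \tag{A.6}$$

Suppose that $H_k<0$ on some interval $[u',u'']$ with $0<u'<u''$. Choose a continuous $f\ge0$, not identically zero, with compact support in $(e^{-\varphi(u'')},e^{-\varphi(u')})$. By monotonicity, $f(v_j(u))$ vanishes outside $[u',u'']$ for large $j$. The integrals in (A.6) then converge to $\int_{u'}^{u''}H_kf(e^{-\varphi})\,du/u<0$, a contradiction. □

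### Appendix A.2. Proof of Proposition 1

Define

$$V_N=\frac1{\Gamma(N)}\int_0^\infty\big(su\psi'(u)\big)^Ne^{-s\psi(u)}\frac{du}u .$$

We have $\pi_{i,0}=e^{-\alpha_i\psi}$ and $\pi_{i,1}=\alpha_iu\psi'e^{-\alpha_i\psi}$. For $n=(1,\dots,1,0)$, equation (A.3) gives $E[P_{N+1}|n]=(\alpha_{N+1}/s)V_{N+1}/V_N$. Hence $\rho_N=V_{N+1}/V_N$.

Substitute $w=s\psi(u)$, and put $K(w)=\kappa(u)$ and $F(w)=wK(w)=su\psi'(u)$. Then

$$V_N=\frac1{\Gamma(N)}\int_0^\infty F(w)^{N-1}e^{-w}dw=E\big[K(G_N)^{N-1}\big], \tag{A.7}$$

where $G_N$ is a Gamma variable with shape $N$ and scale 1. For the stable model $K\equiv\gamma$, which proves (iii).

Let $\kappa^*=\limsup_{w\to\infty}K(w)$. Given $\varepsilon>0$, choose $w_0$ such that $K\le\kappa^*+\varepsilon$ on $[w_0,\infty)$. Since $K\le1$,

$$V_N\le w_0^N/N!+(\kappa^*+\varepsilon)^{N-1}.$$

Thus $\rho\le\liminf V_N^{1/N}\le\kappa^*$, which proves (i).

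For (ii) we argue as in the exponential Tauberian theorems [10, Section 4.12]. Regularity gives $V_N^{1/N}\to\rho$. We also use

$$F'(w)=1+u\psi''(u)/\psi'(u)\le1 .$$

Take $w_j\to\infty$ with $K(w_j)\to\kappa^*$, and let $N=\lceil w_j\rceil$. On $[w_j-1,w_j]$ we have $F\ge F(w_j)-1$. So for large $j$,

$$V_N\ge(F(w_j)-1)^{N-1}e^{-N}/\Gamma(N).$$

By Stirling's formula, the $N$-th root of the right side tends to $\kappa^*$. With (i), this gives $\kappa^*=\rho$.

Now suppose that $K(w_j)\le\rho-3\eta$ for some $\eta>0$ and some sequence $w_j\to\infty$. Since $F'\le1$, we have $K\le\rho-\eta$ on $[w_j,(1+2\eta)w_j]$. Let $N=\lfloor(1+\eta)w_j\rfloor$. By Chernoff's bound, for large $j$ the variable $G_N$ falls outside this interval with probability at most $e^{-cN}$, where $c>0$ depends only on η. Hence

$$V_N\le w_0^N/N!+(\rho-\eta)^{N-1}+(\rho+\varepsilon)^{N-1}e^{-cN}.$$

If ε is chosen so that $(\rho+\varepsilon)e^{-c}<\rho$, this contradicts $V_N^{1/N}\to\rho$. Therefore $\kappa(u)\to\rho$. Finally,

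$$\log\frac{\psi(lu)}{\psi(l)}=\int_l^{lu}\kappa(v)\,\frac{dv}v\to\rho\log u. \qquad\square$$

### Appendix A.3. Proof of Theorem 1

*A limit exponent.* Choose $u_j\to\infty$ with $\kappa(u_j)\to\kappa^*$. By Proposition 1, $\kappa^*\ge\rho$. The functions $\varphi_j(u)=\psi(u_ju)/\psi(u_j)$ are increasing, concave and bounded by $\max(1,u)$. A subsequence therefore converges to a Bernstein function φ. It satisfies $\varphi(1)=1$ and $\varphi'(1)=\kappa^*>0$, so Lemma 2 applies to it.

Put

$$\kappa_\varphi=\frac{u\varphi'}{\varphi},\qquad a=1+\frac{u\varphi''}{\varphi'}\le1 .$$

We have $\kappa_\varphi(u)=\lim_j\kappa(u_ju)\le\kappa^*$, with equality at $u=1$. Thus $\dot\kappa_\varphi(1)=0$. Since $\dot\kappa_\varphi=\kappa_\varphi(a-\kappa_\varphi)$, it follows that $a(1)=\kappa^*\ge\rho$. Consequently,

$$\inf\{\dot a(u):a(u)\ge\rho\}\le0. \tag{A.8}$$

Indeed, if this infimum were $c>0$, we would have $a(u)\ge\rho+c\log u$ for all $u\ge1$, contradicting $a\le1$.

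Below, $x=tu\varphi'(u)$. At fixed $t$ it satisfies $\dot x=ax$. At fixed $u$, it can be given any positive value by the choice of $t$.

*Proof of (4).* Let $d=D_2$. Direct differentiation gives $\pi_2=\frac12x(x+1-a)e^{-t\varphi}$. By Lemma 2 and (A.1),

$$d\ge\frac{\dot\pi_2}{\pi_2}=h(a,x)-\frac{\dot a}{x+1-a},\qquad h(a,x)=a+\frac{ax}{x+1-a}-x. \tag{A.9}$$

The function $h$ is increasing in $a\in[0,1]$. Suppose that $d<h(\rho,x)$ for some $x>0$. At every point where $a\ge\rho$, choose $t$ to produce this $x$. Then (A.9) gives

$$\dot a\ge x\,(h(\rho,x)-d)>0,$$

contrary to (A.8). Hence $d\ge\sup_{x>0}h(\rho,x)$.

With $z=x+1-\rho$, we have $h(\rho,x)=1+\rho-z-\rho(1-\rho)/z$. Since $\rho>1/2$, the supremum over $z>1-\rho$ is $1+\rho-2\sqrt{\rho(1-\rho)}$. This is (4).

For a stable exponent $a\equiv\rho$, so $\dot\pi_2/\pi_2=h(\rho,x)$. Lemma 1 then gives equality in (4).

*Proof of (5).* We may assume that $d=D<\infty$. By (3), $d>0$. Lemma 2 gives $H_k\ge0$ for all $k\ge1$, and clearly $H_0>0$. Thus $\Lambda=(d+x)e^{-t\varphi}$ is CM for every $t$, and hence log-convex.

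Put $y=x/(d+x)$ and $\lambda=\log\Lambda$. Then $\dot\lambda=ay-x$ and $\dot y=ay(1-y)$. Therefore

$$0\le u^2\lambda''=\ddot\lambda-\dot\lambda=y\Big[\dot a+\frac{a^2d}{d+x}-a+(1-a)(d+x)\Big].$$

At a point where $a\ge\rho>1/2$, choose $t$ so that $x=(2a-1)d$. This gives

$$\dot a\ge\frac a2\big(1-4d(1-a)\big).$$

If $4d(1-\rho)<1$, the right side is at least $\frac\rho2(1-4d(1-\rho))>0$ at all such points. This contradicts (A.8), so (5) holds.

*The case $\rho=1$.* Here $\varphi(1)=\varphi'(1)=1$. Concavity and nonnegativity force $\varphi(u)=u$ on $(0,1]$, and analyticity extends this to all $u$. Then $\pi_k=x^ke^{-x}/k!$. Lemma 2 gives $D_k\ge\dot\pi_k/\pi_k=k-x$ for every $x>0$. Since $D_k\le k$ by definition, $D_k=k$. □

### Appendix A.4. Proof of Theorem 2

Let the model be regular, with $d=D<\infty$. By Proposition 1(ii), Lemma 2 applies with $\varphi(u)=u^\rho$. Hence $(d+\rho u^\rho)e^{-u^\rho}$ is CM, that is, $D\ge R(\rho)$.

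Conversely, the ρ-stable model is regular with novelty ρ. A change of scale shows that $(R(\rho)+t\rho u^\rho)e^{-tu^\rho}$ is CM for every $t>0$. Lemma 1 gives $D\le R(\rho)$ for this model.

To prove (6), let $S_\rho$ have Laplace transform $e^{-u^\rho}$, and put $b=\rho/(1-\rho)\ge1$. We compare the power $S_\rho^{\,b}$ with $S_{1/2}$. Stochastic orderings of the same powers are studied in [11].

The classical formula $E[S_\rho^{-r}]=\Gamma(1+r/\rho)/\Gamma(1+r)$ and Malmstén's integral for $\log\Gamma$ give, for $z\ge0$,

$$E[e^{-zb\log S_\rho}]=\frac{\Gamma(1+(b+1)z)}{\Gamma(1+bz)}=\exp\Big(-Cz+\int_0^\infty(e^{-zx}-1+zx)\frac{\omega_x(b+1)-\omega_x(b)}x\,dx\Big).$$

Here $C$ is Euler's constant and $\omega_x(b)=1/(e^{x/b}-1)$. The derivative

$$\omega_x'(b)=\frac1x\Big(\frac{x/(2b)}{\sinh(x/(2b))}\Big)^2$$

increases with $b$. So the Lévy density of $b\log S_\rho$ dominates the one for $b=1$. Consequently $b\log S_\rho$ has the law of $\log S_{1/2}$ plus an independent variable.

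In law, $S_{1/2}=1/(4G_{1/2})=U^{-2}/(4G_{3/2})$, where $U$ is uniform on $(0,1)$ and independent of $G_{3/2}$. Thus $S_\rho$ has the law of $U^{-1/d}Y$, where $d=b/2$ and $Y>0$ is independent of $U$. Its Laplace transform is

$$L(u)=d\,u^d\int_u^\infty v^{-d-1}E[e^{-vY}]\,dv.$$

Therefore $dL-uL'=d\,E[e^{-uY}]$ is CM, and $R(\rho)\le b/2$. □

### Appendix A.5. Proof of Theorem 3

*Two stable variables.* Let $S,S'$ be independent with Laplace transform $e^{-u^\rho}$. By Lamperti's formula (see [3, Eq. (8)]), $\log(S/S')$ has density

$$q(y)=\frac{\sin\pi\rho}{2\pi(\cosh\rho y+\cos\pi\rho)}.$$

Since $\cos\pi\rho<0$, there are two points at which $\cosh\rho y=-1/\cos\pi\rho$. At these points $q'/q$ takes the values $\pm\rho/\sin\pi\rho$.

For $b>0$, let $Q=bS/(bS+S')$ and

$$\mu_k(b)=2k\,\frac{E[Q^{k+1}(1-Q)^k]}{E[Q^k(1-Q)^k]}.$$

As a function of the log-odds $y$ of $Q$, the product $Q^k(1-Q)^k$ equals $\ell_k(y)=(2\cosh(y/2))^{-2k}$, and $\ell_k'=(k-2kQ)\ell_k$. Integration by parts gives

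$$\mu_k(b)-k=\frac{\int q'(y-\log b)\ell_k(y)\,dy}{\int q(y-\log b)\ell_k(y)\,dy}\ \longrightarrow\ \frac{q'(-\log b)}{q(-\log b)}\qquad(k\to\infty).$$

The limit holds because $q$ and $q'$ are bounded and continuous, while the normalized $\ell_k$ concentrates at 0. We can therefore fix $k$, $b_-$ and $b_+$ such that

$$\mu_k(b_-)<k-c,\qquad\mu_k(b_+)>k+c. \tag{A.10}$$

*Three categories.* For fixed $b,\tau>0$ and large $l$, take

$$\alpha_1=\frac{(\tau b)^\rho}{\psi(l)},\qquad\alpha_2=\frac{\tau^\rho}{\psi(l)},\qquad\alpha_3=s-\alpha_1-\alpha_2 .$$

By Proposition 1(ii), $(lX_1,lX_2,X_3)$ converges in law to $(\tau bS,\tau S',X)$. Here $X>0$ is independent of $(S,S')$ and has exponent $s\psi$. Put $A_1=\tau bS/X$ and $A_2=\tau S'/X$.

For $r\in\{k,k+1\}$, the variables $(lP_1)^r(lP_2)^kP_3^l$ are bounded by $\sup_{z>0} z^{r+k}e^{-z}$. Their expectations thus converge to

$$J_r(b,\tau)=E[A_1^rA_2^ke^{-A_1-A_2}]>0.$$

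Since $N/l\to1$, it follows that $NE[P_1|n]\to J_{k+1}(b,\tau)/J_k(b,\tau)$.

Tonelli's theorem gives

$$\int_0^\infty J_r(b,\tau)\,\frac{d\tau}\tau=\Gamma(r+k)\,E[Q^r(1-Q)^k].$$

Hence $\mu_k(b)$ is a weighted average over τ of the ratios $J_{k+1}/J_k$. By (A.10), one of these ratios is below $k-c$ for $b=b_-$, and one is above $k+c$ for $b=b_+$. The two corresponding sequences of priors prove the theorem. □

### Appendix A.6. Proof of Theorem 4

*Every prior satisfies (8).* Write $\psi=\psi_d$. Complete monotonicity is preserved by a change of scale. By Lemma 1, it therefore suffices to show that $\Lambda=(d+tu\psi')e^{-t\psi}$ is CM for $0<t\le1$. We have $\Lambda>0$ and

$$-\Lambda'=t\,B\,e^{-t\psi},\qquad B=(d-1)\psi'-u\psi''+tu(\psi')^2 .$$

So it is enough to prove that $B$ is CM.

Let $\sigma=2d-1\ge0$ and $z=\sqrt x$. The function $\psi'$ is the Laplace transform of

$$g(x)=\frac1{2\pi z(1+z)^{\sigma}} .$$

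Since $xg(x)\to0$ at the origin, $(d-1)\psi'-u\psi''$ is the Laplace transform of

$$d\,g(x)+xg'(x)=\frac{\sigma}{4\pi z(1+z)^{\sigma+1}}. \tag{A.11}$$

Substituting $x\sin^2\theta$ for the variable of integration in the convolution gives

$$(g*g)(x)=\frac1{2\pi^2}\int_0^{\pi/2}\big[(1+z\sin\theta)(1+z\cos\theta)\big]^{-\sigma}d\theta .$$

In particular $(g*g)(0+)=1/(4\pi)$. Thus $u(\psi')^2$ equals $1/(4\pi)$ plus the Laplace transform of

$$(g*g)'(x)=-\frac{\sigma}{4\pi^2z}\int_0^{\pi/2}\Big(\frac{\sin\theta}{1+z\sin\theta}+\frac{\cos\theta}{1+z\cos\theta}\Big)\big[(1+z\sin\theta)(1+z\cos\theta)\big]^{-\sigma}d\theta .$$

Each of the two fractions is at most $1/(1+z)$, and the product in square brackets is at least $1+z$. Hence

$$0\ge(g*g)'(x)\ge-\frac{\sigma}{4\pi z(1+z)^{\sigma+1}}. \tag{A.12}$$

By (A.11) and (A.12), for $t\le1$ the function $B$ is a positive constant plus the Laplace transform of a nonnegative function. So $B$ is CM.

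*Every vertex of (8) is approached.* Fix a category $j$, and put $\Delta=\sum_{i\ne j}\min(n_i,d)$. The $j$-th vertex of the simplex (8) has $p_i=(n_i-d)^+/N$ for $i\ne j$ and $p_j=(n_j+\Delta)/N$. It is the only point of (8) with this value of $p_j$. By the first part, it suffices to show that $NE[P_j|n]-n_j$ comes arbitrarily close to Δ.

Fix any admissible α, and let the $X_i$ be independent with exponents $\alpha_i\psi$. For $0<c\le1$, consider the prior obtained by normalizing $X_j$ together with the variables $cX_i$, $i\ne j$. It belongs to the model. Let $I(c)=E[\prod_iP_i^{n_i}]$ under this prior.

The derivative of $\prod_iP_i^{n_i}$ with respect to $\log c$ is $(NP_j-n_j)\prod_iP_i^{n_i}$, which is bounded. Therefore

$$\frac{cI'(c)}{I(c)}=NE[P_j|n]-n_j .$$

Suppose that this quantity is at most $\Delta-\eta$ for some $\eta>0$ and all $c\le1$. Integration then gives

$$I(c)\ge I(1)\,c^{\Delta-\eta}. \tag{A.13}$$

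Choose $\theta\in(0,1)$ with $\theta\Delta>\Delta-\eta$, and put $r_i=\theta\min(n_i,d)$. For $i\ne j$ we have $P_i^{n_i}\le P_i^{r_i}\le(cX_i/X_j)^{r_i}$. By independence,

$$I(c)\le c^{\theta\Delta}\,E[X_j^{-\theta\Delta}]\prod_{i\ne j}E[X_i^{r_i}]. \tag{A.14}$$

All these expectations are finite. For the positive moments, recall that an infinitely divisible variable has a finite moment of order $r>0$ if and only if $\int_{|x|>1}|x|^r\nu(dx)<\infty$ [12, Corollary 25.8]. For (7) this holds whenever $r<d$.

For the negative moment, (7) implies that $\psi(u)\ge c_0\sqrt u$ for $u\ge1$ and some $c_0>0$. So for every $r>0$,

$$E[X_j^{-r}]=\frac1{\Gamma(r)}\int_0^\infty u^{r-1}e^{-\alpha_j\psi(u)}du<\infty .$$

As $c\to0$, (A.13) and (A.14) contradict each other. Every vertex is therefore approached, which identifies the closed convex hull. The remaining assertions follow by evaluating at the vertices. □
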